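\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\eff}{eff}

\begin{document}
\parindent 0cm

\title{Deriving optimal designs with an active control from the inequality of means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dette, Kettelhake and Bretz (2015) showed that a locally $\phi_p$-optimal design for an active-controlled dose finding study is obtained from an optimal design for the new drug by giving an explicit weight to the control. These authors maximize the criterion in two stages and omit the details for $D$- and $E$-optimality. This paper gives a simpler proof, in which no maximization is carried out. The efficiency of any competitor relative to the proposed design is a power mean of two numbers whose arithmetic mean, with the same weights, is at most one. The argument covers every $p\in[-\infty,1)$ and allows singular information matrices. It also shows that all optimal designs are of the proposed form.
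\end{abstract}

\section{Introduction}\label{sec1}

Many dose finding studies compare several doses of a new drug with an established treatment, the active control. Planning such a study means choosing the doses, the allocation among them, and the proportion of patients who receive the control. For normal responses and the estimation of a target dose this problem was studied by Dette et al.\ (2014). Dette, Kettelhake and Bretz (2015) treated exponential families and the $\phi_p$-criteria of Kiefer (1974). Their main result, Theorem 2.1, reduces the problem to the design problem for the new drug alone. It has since been carried over to efficacy-toxicity outcomes [see Schorning et al.\ (2017), Proposition 4.1 of the preprint]. Theorem numbers and comments concerning Dette et al.\ (2015) refer to the arXiv version of 2014.

The original proof starts from the block structure of the information matrix. It observes that the criterion increases with the criterion for the new drug, optimizes the latter, and then maximizes over the weight of the control. This outline is short, but the last calculation is not displayed, and the cases $p=0$ and $p=-\infty$ are left to the reader. To complete it one solves a stationarity equation and checks that the solution is a global optimum, minding the sign of $p$. One then solves a second problem for $p=0$ and a non-differentiable maximin problem for $p=-\infty$.

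The goal of the present paper is to dispense with all these optimization problems. We keep the block structure and replace the rest of the proof by the line
\begin{equation}\label{line}
\frac{\phi_p(\xi)}{\phi_p(\xi_p^*)}
= m_p\Bigl(\frac{(1-w)\,e}{1-w^*},\frac{w}{w^*}\Bigr)
\le (1-w)\,e+w\le 1 .
\end{equation}
Here $w^*$ and $w$ are the weights of the control in the proposed design $\xi_p^*$ and in a competitor $\xi$, the number $e\le1$ is the efficiency of the competitor's design for the new drug, and $m_p$ is the power mean of order $p$ with weights $1-w^*$ and $w^*$. The equality is read off from the definition of the criterion. The first inequality is the comparison with the arithmetic mean, in which the denominators cancel.

Deriving an optimal allocation from a classical inequality is an old idea. Stuart (1954) obtained Neyman's allocation for stratified sampling from the Cauchy inequality, and for $p=-1$ and $e=1$ our argument is equivalent to his. The property of $w^*$ behind the equality in \eqref{line} is that each arm contributes to the criterion in proportion to its weight. Conditions of this kind are familiar from the equivalence theorem [see Pukelsheim and Torsney (1991) or Pukelsheim (2006)], although that theorem is not used here. Our contribution is the identity in \eqref{line} and its use to settle the doses and the allocation in one step, for all criteria in the class.

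Section \ref{sec2} contains the model and the theorem. In Section \ref{sec3} we record what \eqref{line} says about efficiencies and uniqueness. Section \ref{sec4} treats the companion result for $p=-1$, which is needed for the target dose. All proofs are given in the Appendix.

\section{Locally $\phi_p$-optimal designs for active-controlled studies}\label{sec2}

Suppose that responses to the new drug at a dose $d\in\mathcal D$ follow a model with parameter $\theta_1\in\mathbb R^{s_1}$ and Fisher information $I_1(d)$. Responses to the control follow a model with parameter $\theta_2\in\mathbb R^{s_2}$ and Fisher information $I_2$, and all responses are independent. Since the designs are locally optimal, $\theta=(\theta_1^T,\theta_2^T)^T$ is fixed and suppressed in the notation. In Dette et al.\ (2015) both models are exponential families. We only use that $I_1(d)$ and $I_2$ are nonnegative definite.

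An approximate design is written as a pair $\xi=(\tilde\xi,w)$. Here $w\in[0,1]$ is the weight of the control and $\tilde\xi$ is a probability measure on $\mathcal D$ with finite support. A dose with mass $\tilde w_i$ under $\tilde\xi$ has weight $(1-w)\tilde w_i$ under $\xi$. With $\oplus$ denoting the block diagonal sum, the information matrix of $\xi$ is
\begin{equation}\label{inf}
M(\xi)=(1-w)M_1(\tilde\xi)\oplus wI_2,\qquad
M_1(\tilde\xi)=\int_{\mathcal D}I_1(d)\,d\tilde\xi(d).
\end{equation}
The parameter of interest is $K^T\theta$, where $K$ has full column rank $t$. A design is \emph{feasible} if this parameter is estimable, that is, $\Range(K)\subset\Range(M(\xi))$. In this case $K=M(\xi)L$ for some $L$, so that $K^TM^-(\xi)K=L^TM(\xi)L$ does not depend on the generalized inverse and is positive definite. We denote its inverse by $C(\xi)$.

For a positive definite $n\times n$ matrix $S$ and $p\in[-\infty,1)$ put
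\begin{equation}\label{Phi}
\Phi_p(S)=\begin{cases}
(\frac1n\tr S^p)^{1/p}, & p\ne0,-\infty,\\
(\det S)^{1/n}, & p=0,\\
\lambda_{\min}(S), & p=-\infty.
\end{cases}
\end{equation}
Note that $\Phi_p(cS)=c\,\Phi_p(S)$ for $c>0$. A feasible design is \emph{locally $\phi_p$-optimal} if it maximizes $\phi_p(\xi)=\Phi_p(C(\xi))$ among the feasible designs.

Until Section \ref{sec4} we assume that
\begin{equation}\label{kdiag}
K=K_{11}\oplus K_{22},\qquad K_{jj}\in\mathbb R^{s_j\times t_j},\quad t_j\ge1,\quad t_1+t_2=t,
\end{equation}
and that $\Range(K_{22})\subset\Range(I_2)$, since otherwise no design is feasible. By \eqref{inf}, the design $(\tilde\xi,w)$ is then feasible if and only if $0<w<1$ and $\Range(K_{11})\subset\Range(M_1(\tilde\xi))$. Choosing a block diagonal generalized inverse gives
\begin{equation}\label{block}
C(\xi)=(1-w)A(\tilde\xi)\oplus wB,
\end{equation}
with the positive definite matrices
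\[
A(\tilde\xi)=(K_{11}^TM_1^-(\tilde\xi)K_{11})^{-1},\qquad B=(K_{22}^TI_2^-K_{22})^{-1}.
\]
A design for the new drug is \emph{locally $\tilde\phi_p$-optimal} if it maximizes $\tilde\phi_p(\tilde\xi)=\Phi_p(A(\tilde\xi))$ subject to $\Range(K_{11})\subset\Range(M_1(\tilde\xi))$. The following result is Theorem 2.1 of Dette et al.\ (2015).

\begin{Theorem}\label{thm1}
Let $p\in[-\infty,1)$, let $K$ satisfy \eqref{kdiag}, and let $\tilde\xi_p^*$ be locally $\tilde\phi_p$-optimal. Put $A_*=A(\tilde\xi_p^*)$ and
\begin{equation}\label{rho}
\rho_p=\Bigl(\frac{\tr A_*^p}{\tr B^p}\Bigr)^{1/(1-p)}\quad(p>-\infty),\qquad
\rho_{-\infty}=\frac{\lambda_{\min}(B)}{\lambda_{\min}(A_*)}.
\end{equation}
Then $\xi_p^*=(\tilde\xi_p^*,w^*)$ with $w^*=1/(1+\rho_p)$ is locally $\phi_p$-optimal for estimating $K^T\theta$.
\end{Theorem}

For $p=0$ formula \eqref{rho} reads $\rho_0=t_1/t_2$, so the theorem includes Corollary 2.1 of the same paper.

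\begin{Remark}{\rm
The original statement defines $\rho_{-\infty}$ as a limit. This limit is the value in \eqref{rho}, because $\lambda_{\min}(S)^p\le\tr S^p\le n\lambda_{\min}(S)^p$ for $p<0$. It makes no difference whether the optimal design is held fixed or varies with $p$, since the same bounds give $\lambda_*^p\le\inf_{\tilde\xi}\tr A(\tilde\xi)^p\le t_1\lambda_*^p$, where $\lambda_*$ is the optimal value of $\tilde\phi_{-\infty}$.}
\end{Remark}

The only tool in the proof is the inequality of means for two numbers [see Hardy, Littlewood and P\'olya (1952), Chapter II]. For completeness its standard proof is included in the Appendix.

\begin{Lemma}\label{lem1}
Let $p\in[-\infty,1)$ and $a,b,x,y>0$ with $a+b=1$. Then the power mean
\begin{equation}\label{mean}
m_p(x,y)=\begin{cases}
(ax^p+by^p)^{1/p}, & p\ne0,-\infty,\\
x^ay^b, & p=0,\\
\min(x,y), & p=-\infty
\end{cases}
\end{equation}
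is at most $ax+by$, with equality if and only if $x=y$.
\end{Lemma}

\section{Efficiencies and uniqueness of the allocation}\label{sec3}

Trials are rarely run with an exactly optimal design, and it is useful to know how much is lost. For a feasible design $\xi=(\tilde\xi,w)$ define
\begin{equation}\label{eff}
\eff_p(\xi)=\frac{\phi_p(\xi)}{\phi_p(\xi_p^*)},\qquad
e=\frac{\tilde\phi_p(\tilde\xi)}{\tilde\phi_p(\tilde\xi_p^*)} .
\end{equation}
The proof of Theorem \ref{thm1} expresses the first quantity through the second.

\begin{Corollary}\label{cor1}
Under the assumptions of Theorem \ref{thm1}, every feasible design $\xi=(\tilde\xi,w)$ satisfies
\[
\eff_p(\xi)=m_p\Bigl(\frac{(1-w)\,e}{1-w^*},\frac{w}{w^*}\Bigr),
\]
where the mean has weights $a=1-w^*$ and $b=w^*$. Moreover, $\xi$ is locally $\phi_p$-optimal if and only if $\tilde\xi$ is locally $\tilde\phi_p$-optimal and $w=w^*$.
\end{Corollary}

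\begin{Example}{\rm
The migraine trial discussed by Dette et al.\ (2015) has binary responses and an EMAX model for the new drug. For the $D$-optimal estimation of all parameters we have $t_1=3$, $t_2=1$ and $w^*=1/4$. The trial used $w=0.16$, and therefore
\[
\eff_0(\xi)=\Bigl(\frac{0.84\,e}{0.75}\Bigr)^{3/4}\Bigl(\frac{0.16}{0.25}\Bigr)^{1/4}\approx0.974\,e^{3/4}.
\]
Whatever the values of the parameters, the small control group costs less than $3\%$ in $D$-efficiency. Any further loss is due to the design for the new drug.}
\end{Example}

\section{Optimal designs for comparing the two treatments}\label{sec4}

The target dose, at which the new drug matches the effect of the control, depends on both $\theta_1$ and $\theta_2$. Its gradient is not of the form \eqref{kdiag}. For $p=-1$, however, that assumption can be dropped. This is Theorem 2.2 of Dette et al.\ (2015), whose proof is omitted there, and it also follows from \eqref{line}.

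Let $K^T=(K_{11}^T,K_{22}^T)$ with $K_{jj}\in\mathbb R^{s_j\times t}$ and $\Range(K_{22})\subset\Range(I_2)$. We take both blocks to be nonzero, as otherwise only one treatment is of interest. Define
\[
\alpha(\tilde\xi)=\tr(K_{11}^TM_1^-(\tilde\xi)K_{11}),\qquad \beta=\tr(K_{22}^TI_2^-K_{22}).
\]

\begin{Theorem}\label{thm2}
Let $\tilde\xi^*$ minimize $\alpha(\tilde\xi)$ subject to $\Range(K_{11})\subset\Range(M_1(\tilde\xi))$, and put $\rho_{-1}=(\alpha(\tilde\xi^*)/\beta)^{1/2}$. Then $\xi^*=(\tilde\xi^*,w^*)$ with $w^*=1/(1+\rho_{-1})$ is locally $\phi_{-1}$-optimal for estimating $K^T\theta$.
\end{Theorem}

\section{Conclusions}

The reduction theorem for active-controlled dose finding studies is an instance of the inequality between a power mean and the arithmetic mean. The optimal allocation is the one for which the weights of this mean coincide with the proportions of patients in the two arms. Seen in this way, optimality, uniqueness of the allocation and the exact efficiency of every other design come from the same line. An optimal design for the new drug alone still has to be found for each model, as in the original work.

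\section*{References}
{\small\parskip 4pt
Dette, H., Kettelhake, K., and Bretz, F. (2015). Designing dose-finding studies with an active control for exponential families. \emph{Biometrika}, 102:937--950. Preprint arXiv:1410.8688.

Dette, H., Kiss, C., Benda, N., and Bretz, F. (2014). Optimal designs for dose finding studies with an active control. \emph{Journal of the Royal Statistical Society, Ser.\ B}, 76:265--295.

Hardy, G. H., Littlewood, J. E., and P\'olya, G. (1952). \emph{Inequalities}, 2nd edition. Cambridge University Press.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Annals of Statistics}, 2:849--879.

Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM, Philadelphia.

Pukelsheim, F. and Torsney, B. (1991). Optimal weights for experimental designs on linearly independent support points. \emph{Annals of Statistics}, 19:1614--1625.

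Schorning, K., Dette, H., Kettelhake, K., Wong, W. K., and Bretz, F. (2017). Optimal designs for active controlled dose-finding trials with efficacy-toxicity outcomes. \emph{Biometrika}, 104:1003--1010. Preprint arXiv:1601.00797.

Stuart, A. (1954). A simple presentation of optimum sampling results. \emph{Journal of the Royal Statistical Society, Ser.\ B}, 16:239--241.
\par}

\section{Appendix: proofs}

{\bf Proof of Theorem \ref{thm1}.}
Put $a=1-w^*$ and $b=w^*$, so that $a/b=\rho_p$. The design $\xi_p^*$ is feasible, and $C(\xi_p^*)=P\oplus Q$ with $P=aA_*$ and $Q=bB$. Let $\xi=(\tilde\xi,w)$ be any feasible design, take $e\in(0,1]$ from \eqref{eff}, and set
\[
x=(1-w)\,e/a,\qquad y=w/b .
\]
By \eqref{block}, the two blocks of $C(\xi)$ have $\Phi_p$-values $x\,\Phi_p(P)$ and $y\,\Phi_p(Q)$. We insert this in the three lines of definition \eqref{Phi}.
\begin{itemize}
\item For $p\ne0,-\infty$, formula \eqref{rho} says $\tr P^p:\tr Q^p=a:b$. Hence
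\[
\frac{\tr C(\xi)^p}{\tr C(\xi_p^*)^p}=\frac{x^p\tr P^p+y^p\tr Q^p}{\tr P^p+\tr Q^p}=ax^p+by^p .
\]
\item For $p=0$ it says $t_1:t_2=a:b$. Hence the ratio of the determinants is $x^{t_1}y^{t_2}=(x^ay^b)^t$.
\item For $p=-\infty$ it says $\lambda_{\min}(P)=\lambda_{\min}(Q)$. Hence the ratio of the smallest eigenvalues is $\min(x,y)$.
\end{itemize}
These give the three lines of definition \eqref{mean}. By Lemma \ref{lem1},
\begin{equation}\label{chain}
\frac{\phi_p(\xi)}{\phi_p(\xi_p^*)}=m_p(x,y)\le ax+by=(1-w)\,e+w\le1 ,
\end{equation}
which is the assertion. \hfill$\Box$

\medskip

{\bf Proof of Lemma \ref{lem1}.}
The case $p=-\infty$ is obvious. Otherwise rescale $x$ and $y$ so that $m_p(x,y)=1$, and let $h(z)=(z^p-1)/p$, read as $\log z$ if $p=0$. This function is strictly concave, with tangent $z-1$ at $z=1$. Thus $0=ah(x)+bh(y)\le ax+by-1$, with equality if and only if $x=y=1$. \hfill$\Box$

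\medskip

{\bf Proof of Corollary \ref{cor1}.}
The formula is the first equality in \eqref{chain}. Both inequalities in \eqref{chain} are equalities if and only if $x=y$ and $e=1$, that is, if and only if $e=1$ and $w=w^*$. \hfill$\Box$

\medskip

{\bf Proof of Theorem \ref{thm2}.}
By \eqref{inf}, feasibility again means $0<w<1$ and $\Range(K_{11})\subset\Range(M_1(\tilde\xi))$. For such designs $\alpha(\tilde\xi),\beta>0$ and
\[
t/\phi_{-1}(\xi)=\tr(K^TM^-(\xi)K)=\alpha(\tilde\xi)/(1-w)+\beta/w .
\]
Define $a,b,x,y$ as above, with $e=\alpha(\tilde\xi^*)/\alpha(\tilde\xi)\le1$. For $\xi^*$ the two summands are in the ratio $a:b$, by the choice of $\rho_{-1}$. Passing from $\xi^*$ to $\xi$ divides them by $x$ and $y$, respectively. Hence $\phi_{-1}(\xi)/\phi_{-1}(\xi^*)=m_{-1}(x,y)$, and this is at most $1$ as in \eqref{chain}. \hfill$\Box$

\end{document}
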